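# Market Prices and the Logarithmic Opinion Pool: A Proof by Change of Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Pennock and Wellman showed that a securities market of agents with constant risk aversion prices events at the logarithmic pool of the agents' beliefs, and that in a single security the group trades like one "super-agent". We give a proof of both facts that solves neither for the agents' demands nor for the prices. An affine change of variables turns each agent's utility into a positive multiple of the super-agent's. The market therefore clears exactly when the super-agent declines to trade, which happens exactly when prices equal its beliefs. The argument takes a few lines, gives existence and uniqueness together, and is the same for any number of disjoint events.

## 1 POOLING BELIEFS

A standard way to combine several probability distributions is to take their weighted geometric mean and normalize it. The result is the *logarithmic opinion pool* (LogOP). The main theorem of Pennock and Wellman [1997] says that a competitive market carries out this computation when the traders have constant risk aversion, with weights proportional to their risk tolerances. They obtain it for one event (their equation (9)) and for two disjoint events (their Section 4.2). For one event they also show that total demand is that of a single agent holding the pooled belief (their Proposition 6).

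The usual proof has three stages. One solves the first-order conditions for each agent's demand, solves the clearing equations for the prices, and substitutes back to recognize the super-agent. Here we recognize the super-agent at the start, by comparing utility functions before anything is maximized. The first two stages are then unnecessary. The tools are the rule $e^{s+t}=e^se^t$, concavity, and one derivative at the origin.

## 2 MARKETS IN DISJOINT EVENTS

Let $A_1,\dots,A_m$ be disjoint events, and let $A_0$ be the event that none of them occurs. For $1\le k\le m$, a security paying one dollar if $A_k$ occurs is traded at price $p^k$. We allow any price vector $\mathbf p\in\mathbb R^m$. A portfolio is a vector $\mathbf x=\langle x^1,\dots,x^m\rangle\in\mathbb R^m$, where negative entries are sales. With the convention $x^0=0$, its net payoff on $A_k$ is $x^k-\mathbf p\cdot\mathbf x$.

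An agent is specified by a belief $\Pr$ and a risk aversion coefficient $c>0$. Its utility for $y$ dollars is $-e^{-cy}$, so its expected utility at prices $\mathbf p$ is

$$
U(\mathbf x)=-\sum_{k=0}^m \Pr(A_k)\,e^{-c(x^k-\mathbf p\cdot\mathbf x)}. \tag{1}
$$

Following Pennock and Wellman, we take every $\Pr(A_k)$, $0\le k\le m$, to be positive.

The agent's *demand* $D(\mathbf p)$ is the set of maximizers of (1), which may be empty. Each term of $U$ is a negative multiple of the exponential of a linear function. Hence $U$ is concave and $D(\mathbf p)$ is convex.

In a market of $N$ agents, we write $\Pr_i$, $c_i$, $U_i$, and $D_i$ for agent $i$. Prices $\mathbf p$ are a *competitive equilibrium* if the agents have optimal portfolios that sum to zero, that is, if

$$
\mathbf 0\in D_1(\mathbf p)+\dots+D_N(\mathbf p).
$$

Section 3 proves two facts about demand, and Section 4 deduces the theorem from them. Section 5 identifies the sources of the ideas and compares the proof with earlier ones.

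## 3 INDIVIDUAL DEMAND

### 3.1 ONE AGENT

We need to know only when an agent is content to stay out of the market.

**Proposition 1 (Zero Demand)** *$\mathbf 0\in D(\mathbf p)$ iff $p^k=\Pr(A_k)$ for $k=1,\dots,m$.*

**Proof.** A differentiable concave function is maximal exactly where its gradient vanishes, and at the origin $\partial U/\partial x^k=c\,(\Pr(A_k)-p^k)$. □

### 3.2 TWO AGENTS

Next we compare agent $i$ with an arbitrary reference agent, whose belief, coefficient, utility, and demand are $\Pr$, $c$, $U$, and $D$. Their disagreement defines a portfolio $\mathbf b_i$, the *side bet* of agent $i$:

$$
b_i^k=\frac1{c_i}\ln\frac{r_i^k}{r_i^0},
\qquad\text{where}\quad
r_i^k=\frac{\Pr_i(A_k)}{\Pr(A_k)}. \tag{2}
$$

The side bet does not depend on prices, and $b_i^0=0$ as our convention requires.

**Proposition 2 (Change of Variables)** *At all prices, $D_i(\mathbf p)=\mathbf b_i+\frac{c}{c_i}D(\mathbf p)$.*

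**Proof.** By (2), $\Pr_i(A_k)\,e^{-c_ib_i^k}=r_i^0\Pr(A_k)$ for $0\le k\le m$. So for every portfolio $\mathbf z$, term by term in (1),

$$
U_i\!\left(\mathbf b_i+\tfrac{c}{c_i}\mathbf z\right)=r_i^0\,e^{c_i\mathbf p\cdot\mathbf b_i}\;U(\mathbf z). \tag{3}
$$

The factor before $U(\mathbf z)$ is positive and independent of $\mathbf z$. The bijection $\mathbf z\mapsto\mathbf b_i+\frac c{c_i}\mathbf z$ therefore matches the maximizers of $U$ with those of $U_i$. □

## 4 EQUILIBRIUM PRICES AND THE POOLED BELIEF

### 4.1 DISJOINT EVENTS

We choose as reference the *super-agent*, defined by

$$
\frac1c=\sum_{i=1}^N\frac1{c_i},
\qquad
\Pr(A_k)=\frac1Z\prod_{i=1}^N[\Pr{}_i(A_k)]^{\alpha_i},
\qquad
\alpha_i=\frac c{c_i}. \tag{4}
$$

Here $Z$ makes the probabilities of $A_0,\dots,A_m$ sum to one. The weights $\alpha_i$ are positive and also sum to one.

**Proposition 3 (Pennock–Wellman Aggregation Theorem)** *At all prices, the total demand of the $N$ agents equals the demand of the super-agent. The market has exactly one equilibrium price vector, the normalized LogOP*

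$$
p^k=\frac{\prod_{i}[\Pr_i(A_k)]^{\alpha_i}}{\sum_{l=0}^m\prod_{i}[\Pr_i(A_l)]^{\alpha_i}},
\qquad k=1,\dots,m. \tag{5}
$$

**Proof.** By (4), $\sum_i\alpha_i\ln r_i^k=\ln Z$ for every $k$. Thus $c\sum_i b_i^k=\ln Z-\ln Z=0$, and the side bets cancel. Proposition 2 now gives

$$
\sum_i D_i(\mathbf p)=\sum_i\alpha_iD(\mathbf p)=D(\mathbf p),
$$

where the last equality holds because $D(\mathbf p)$ is convex. So $\mathbf p$ is an equilibrium iff $\mathbf 0\in D(\mathbf p)$, and by Proposition 1 this is (5). □

This completes the proof of the theorem. The case $m=1$ is equation (9) and Proposition 6 of Pennock and Wellman, and the case $m=2$ contains their formula for two disjoint events. Prices that admit arbitrage need no separate discussion, since every step remains valid when the demand sets are empty.

The closed-form demands were not used, but they follow as a by-product. Suppose that $p^1,\dots,p^m$ and $p^0=1-\sum_{k\ge1}p^k$ are all positive, and take a reference agent who believes these numbers. By Proposition 1, zero is optimal for that agent. By Proposition 2, an optimal portfolio for agent $i$ is then

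$$
x_i^k=\frac1{c_i}\ln\left(\frac{p^0}{p^k}\,\frac{\Pr_i(A_k)}{\Pr_i(A_0)}\right).
$$

It is the only one, because distinct portfolios have distinct payoffs, which makes $U_i$ strictly concave. This recovers equations (4) and (8) of the original paper.

### 4.2 OVERLAPPING EVENTS

Disjointness served only to guarantee that the side bets can be built from the traded securities. To see this, let $A_1,\dots,A_m$ be arbitrary events in a finite space $\Omega$, and let $\phi(\omega)\in\{0,1\}^m$ list their indicators. Expected utility becomes

$$
U(\mathbf x)=-\sum_{\omega\in\Omega}\Pr(\omega)\,e^{-c\,\mathbf x\cdot(\phi(\omega)-\mathbf p)}.
$$

Define the super-agent as in (4), pooling over states: $\Pr(\omega)\propto\prod_i[\Pr_i(\omega)]^{\alpha_i}$.

**Proposition 4 (Tradable Disagreement)** *Suppose that $\Pr_i(\omega)\propto\nu(\omega)e^{\theta_i\cdot\phi(\omega)}$ for a common positive function $\nu$ and vectors $\theta_i\in\mathbb R^m$. Then total demand equals the super-agent's at all prices, and the unique equilibrium prices are $p^k=\Pr(A_k)$.*

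**Proof.** The pool is proportional to $\nu e^{\theta\cdot\phi}$, with $\theta=\sum_i\alpha_i\theta_i$. The portfolios $\mathbf b_i=(\theta_i-\theta)/c_i$ sum to zero, and $\Pr_i(\omega)e^{-c_i\mathbf b_i\cdot\phi(\omega)}\propto\Pr(\omega)$. Hence $U_i(\mathbf b_i+\alpha_i\mathbf z)$ is a fixed positive multiple of $U(\mathbf z)$, and $\sum_iD_i(\mathbf p)=\sum_i\alpha_iD(\mathbf p)=D(\mathbf p)$ as before. Proposition 1 holds with the same proof and gives the prices. □

The hypothesis holds when the events partition the sample space: take them as the states, with $\nu=1$ and $\theta_i^k=\ln\Pr_i(A_k)$. It also holds when every agent regards the events as mutually independent: take their joint outcomes as the states, with $\nu=1$ and $\theta_i^k$ the log odds of $A_k$.

The hypothesis cannot simply be dropped. Let two equally risk-averse agents assign probabilities $\langle1,16,16,5\rangle/38$ and $\langle16,1,1,20\rangle/38$ to $AB$, $A\bar B$, $\bar AB$, $\bar A\bar B$. Neither wishes to trade at $p^A=p^B=17/38$, so these prices are an equilibrium. Yet the pool is $\langle4,4,4,10\rangle/22$, which gives $A$ probability $4/11$.

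## 5 RELATED WORK

We claim no novelty for the statement of Proposition 3, including the case $m>2$. Aggregation under exponential utility goes back at least to Wilson [1968] and Rubinstein [1974]. In particular, the division of an agent's position into a side bet and a share proportional to risk tolerance comes from Wilson's theory of syndicates.

The shortest earlier derivations of the prices that we know proceed through explicit demands. Pennock and Wellman [1997] solve the first-order and clearing equations once for a single event and again for two, and verify the super-agent by a further calculation. Storkey [2011, Section 5.1.3] treats any number of outcomes, with equal risk aversions. He imposes a normalizing constraint on portfolios, introduces a Lagrange multiplier for each agent, solves for demand, and then solves for prices. Breugem [2026, Proposition 1] likewise obtains the binary formula from the closed-form demand.

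A second route uses convex duality. Dudík et al. [2017, Theorems 4.1 and 4.3] characterize equilibrium through a potential function, its KKT conditions, and convex conjugates, and obtain the price formula of Proposition 4 for $\nu=1$ and general payoff vectors. Their equation (4), due to Abernethy et al. [2014], already shows that holding securities shifts the natural parameter of an agent's belief.

The closest antecedent of our argument is Remark 1.4 of Anthropelos and Kardaras [2017], which concerns complete markets on general probability spaces. Their identity (1.7) is the translation in (3), written for certainty equivalents. They combine it with Jensen's inequality to verify that the proposed allocation is optimal at the pooled prices, and that it is efficient. Their full theorem, including uniqueness, is proved separately in an appendix, which our comparison does not cover.

Proposition 1 is also a familiar fact. For one security it is part of Proposition 1 of Pennock and Wellman, and Breugem [2026, Remark 1] uses it to price an asset among agents who share a belief.

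Our contribution is to combine the translation with the scaling by $\alpha_i$ and to apply it at every price vector, so that this one identity carries the whole proof. Compared with the derivations through demand or duality, it removes the first-order equations in an unknown portfolio, the multipliers or conjugates, and the solution of the clearing equations. Compared with verification at the pooled prices, it leaves no separate argument to be made for uniqueness or for the super-agent. The cost is that the pool must be written down in advance. For the price of a single security alone, the direct calculation is already short and the saving is small. The saving grows when there are several securities, or when the super-agent is wanted as well.

## 6 CONCLUSION

In a market for disjoint events, all agents with constant risk aversion face the same optimization problem in different coordinates. Belief sets the origin, and risk tolerance sets the scale. When the coordinates are measured from the super-agent, the origins sum to zero and the scales sum to one. The group therefore trades as the super-agent does, and the market clears precisely at that agent's beliefs.
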